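# Optimal Memory Depth at Ordered Equilibria of Self-Organizing Chains with Winner Feedback and Wide Exponential Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-organizing maps with feedback tend to assign their units to suffixes of the input stream, and in simulations a trainable feedback loop can yield longer suffixes than a fixed one. How much a trained map remembers has remained an empirical matter. We determine it for a one-dimensional map of $N$ units that feeds back the position of its previous winner, has one segment of units per symbol, and learns by Kohonen's rule with an exponential neighborhood of width $\sigma$, where $\sqrt N\ll\sigma\ll N/\log^2N$. For every stationary ergodic source over a finite alphabet with entropy rate $H>0$, and at every ordered equilibrium, the winner determines the last $(1+o(1))\log N/H$ symbols with probability tending to one. To first order, no map of $N$ units does better, and the suffixes shared by nearby units are also as long as possible. Ordered equilibria exist. On-line learning from ordered weights, with nonincreasing rates of divergent sum, almost surely has no other limits, although we do not prove that it converges. A batch procedure whose weights change from sweep to sweep attains the same depth with no convergence hypothesis. On binary sources other than the fair coin, the ordered equilibria of a chain with the same neighborhood, fed by a fixed affine iterative function system, fall short by a constant factor.

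## 1 Introduction

The self-organizing map (SOM) (Kohonen, 1982) can be turned into a sequence processor by giving it access to its own previous response. The signal fed back may be the whole activity profile, as in RecSOM (Voegtlin, 2002), the weights of the last winner, as in merge SOM (Strickert & Hammer, 2005), or the position of that winner, as in SOM for structured data (SOMSD) (Hagenbuchner, Sperduti & Tsoi, 2003). A common framework is given in (Hammer et al., 2004).

After training on a symbolic stream, a unit typically wins for histories that end with a particular word, its receptive field (RF). Voegtlin (2002) measured the memory of a map by the mean RF length, the quantizer depth, and compared it with that of an optimal quantizer built from the source statistics. Tiňo, Farkaš and van Mourik (2006) traced suffix-based RFs to contractive fixed-input dynamics. They also noticed that such RFs need no adaptive recursion, since a standard SOM fed by a fixed iterative function system (IFS+SOM) produces them too. This led them to ask what a trainable recurrent part is good for. Their experiments pointed to deeper memory and better topography preservation.

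Contractiveness alone cannot account for this finding. It guarantees that the map forgets, whereas deep memory requires that it forget as slowly as the source permits. Nor does the theory of static maps suggest an optimal outcome. A Kohonen chain with a wide neighborhood distributes its units according to the power $2/3$ of the input density (Ritter & Schulten, 1986), while an efficient code needs the power $1$.

We therefore ask how deep the memory of a trained map is, how it depends on the source, and whether topographic order has to be paid for in depth. We answer these questions for a one-dimensional SOMSD with one segment of units per symbol and an exponential neighborhood of width $\sqrt N\ll\sigma\ll N/\log^2N$. For any stationary ergodic source with entropy rate $H>0$, and at any ordered equilibrium, the histories mapped within distance $r$ of the winner share a suffix of length

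$$\frac1H\log\frac{N}{r+1}+o(\log N)$$

with probability tending to one. This is the information-theoretic limit for every $r$. The learning rule estimates no word probabilities and builds no tree, yet its ordered equilibria match the best code designed for the source, to first order.

Section 2 defines the model and section 3 proves the depth formula. Section 4 connects it with on-line and batch training. In section 5 we discuss Markovian organization, the comparison with IFS+SOM, the role of the neighborhood and earlier work. Section 6 summarizes the results and their limits.

## 2 Self-organizing chain with winner feedback

The source $(s_t)_{t\in\mathbb Z}$ is a stationary ergodic process over $\mathcal A=\{1,\dots,A\}$ in which every symbol has positive probability. We write $P(w)$ for the probability of a word $w$. The entropy rate $H$ is assumed positive, and logarithms are natural.

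The map has $N=An$ units, identified with their positions on the line. Symbol $a$ owns the segment
$$S_a=\{2(a-1)n+1,\dots,(2a-1)n\},$$
and $S=\bigcup_aS_a\subset[0,2N]$. Different segments are more than $n$ apart. The neighborhood function is
$$h(i,j)=\begin{cases}e^{-|i-j|/\sigma}&\text{if $i,j$ lie in the same segment,}\\0&\text{otherwise.}\end{cases}$$
In all asymptotic statements the source is fixed, $N\to\infty$, and
$$\sigma/\sqrt N\to\infty,\qquad \sigma\log^2N/N\to0. \tag{1}$$

Unit $j$ has a context weight $c_j\in[0,2N]$. Each segment is given one of its two orientations, and $c$ is *ordered* if the weights are nondecreasing along every oriented segment. The *cell* $V_j(c)$ is the closed interval bounded by the midpoints between $c_j$ and the weights of its two neighbors. For the two *end units* of a segment the missing bound is infinite. The other units are *interior*.

The winner $I_t$ is a unit of $S_{s_t}$ whose cell contains $I_{t-1}$. Thus its weight is, within that segment, closest to the previous winner. The weights learn by Kohonen's rule,
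$$\Delta c_j=\gamma_t\,h(j,I_t)\,(I_{t-1}-c_j),\qquad 0<\gamma_t\le1. \tag{2}$$
This is SOMSD on the lattice $S$, with the input weights in $S_a$ set to the code of $a$ and the input term dominant in the distance. The input weights then never move, so we omit them.

One definition will cover all the training procedures we consider. A *balanced run* consists of deterministic ordered weights $c^1,c^2,\dots$ and random units $I_0,I_1,\dots$ such that, for all $t\ge1$:

- **(R1)** $I_t\in S_{s_t}$ and $I_{t-1}\in V_{I_t}(c^t)$.
- **(R2)** $\Pr(s_t=a\mid\mathcal F_{t-1})=\Pr(s_t=a\mid s_{t-1},s_{t-2},\dots)$, where $\mathcal F_t$ is generated by the symbols and winners up to time $t$.
- **(R3)** $\mathbb E[h(j,I_t)(I_{t-1}-c^t_j)]=0$ for every unit $j$.

Condition (R2) allows ties to be broken in any way that does not anticipate the input. Condition (R3) says that the mean update (2) vanishes. An *ordered equilibrium* is an ordered $c$ together with a stationary process $(s_t,I_t)_{t\in\mathbb Z}$ satisfying (R1)–(R3) with $c^t=c$.

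Let $\ell_{t,r}(j)$ be the supremum of those $k$ for which $s_{t-k+1}\dots s_t$ is almost surely constant on the event $\{|I_t-j|\le r\}$. At an equilibrium it does not depend on $t$. The RF length of unit $j$ is $\ell_{t,0}(j)$, and we put
$$\mathrm{QD}=\mathbb E\,\ell_{t,0}(I_t),\qquad \mathrm{TP}^*=\mathbb E\,\ell_{t,1}(I_t).$$
The first is Voegtlin's quantizer depth. The second is a version of the topography measure of Tiňo et al. (2006) in which units are weighted by their winning probabilities and units that never win are ignored.

## 3 Memory depth of balanced runs

Our task is to find how fast a balanced map contracts the positions fed back to it. We first obtain a magnification law that holds for arbitrary input distributions. It will give an upper bound of $H$ on the mean logarithmic contraction, while the entropy of the source gives a matching almost sure lower bound. The depth formula then follows by counting words.

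Put $\theta=e^{-1/\sigma}$, $\kappa=\theta^{-1}-\theta$ and $D=\sum_{k\in\mathbb Z}\theta^{|k|}=(1+\theta)/(1-\theta)$. We take $N$ large, so that $1\le\sigma<n$ and $2\sigma\le D\le3\sigma$.

The first two lemmas concern a single segment, renumbered $1,\dots,n$ along its orientation. A bounded real variable $X$ and a unit $I$ are given on an event of positive probability, to which all expectations are restricted. We assume
$$X\in V_I,\qquad \mathbb E[\theta^{|j-I|}(X-c_j)]=0\quad(1\le j\le n).$$
Let
$$m_j=\Pr(I=j),\qquad W_j=\sum_k\theta^{|j-k|}m_k,\qquad M_j=W_j/D.$$
Then $\sum_jM_j\le\sum_jm_j$ and $\theta\le M_{j+1}/M_j\le\theta^{-1}$.

**Lemma 3.1** *Let $1-\delta=\theta^2\exp\{-\kappa(n/D+1)/(2\theta)\}$, so that $\delta\to0$ under (1). There is $C\ge0$ such that, with $G(j)=C/M_j^2$:*

1. *$\sum_{j\in J}m_j/M_j\le|J|+D$ for every interval $J$ of units.*
2. *Each gap between $c_j$ and a neighboring weight lies in $[(1-\delta)G(j),G(j)]$. So does the length of $V_j$ when $j$ is interior.*
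3. *$\mathbb E[(c_1-X)^+;I=1]\le2\sigma G(1)W_1$, and symmetrically at unit $n$.*

Proof: Let $y_j=\mathbb E[X;I=j]$ and $U_j=\sum_k\theta^{|j-k|}y_k$. The hypothesis reads $U_j=c_jW_j$ for $1\le j\le n$. The formulas for $W_j$ and $U_j$ make sense for all integers $j$, and
$$(\theta^{-1}+\theta)W_j-W_{j-1}-W_{j+1}=\kappa m_j. \tag{3}$$
The same identity links $U$ and $y$.

1. Divide (3) by $W_j$ and sum over $J$. Adjacent units of $J$ contribute $W_{j+1}/W_j+W_j/W_{j+1}\ge2$, and the two remaining ratios are at least $\theta$. Hence
$$\kappa\sum_{j\in J}\frac{m_j}{W_j}\le|J|(\theta^{-1}+\theta-2)+2(1-\theta)\le\kappa\Big(\frac{|J|}D+1\Big).$$

2. Let $g_j=c_{j+1}-c_j$ and $\Omega_j=W_jU_{j+1}-W_{j+1}U_j$. Then $\Omega_j=g_jW_jW_{j+1}$ for $1\le j<n$, and (3) gives
$$\Omega_j-\Omega_{j-1}=\kappa W_j\,\mathbb E[c_j-X;I=j]\qquad(1\le j\le n). \tag{4}$$
On an interior cell, $-g_j/2\le c_j-X\le g_{j-1}/2$. So each of $\Omega_j,\Omega_{j-1}$ is at most $1+\kappa m_j/(2\theta W_j)$ times the other. By part 1,
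$$\max_{1\le j<n}\Omega_j\le e^{\kappa(n/D+1)/(2\theta)}\min_{1\le j<n}\Omega_j .$$
Take $C=\max_{1\le j<n}\Omega_j/(\theta D^2)$. The claim follows because $\theta W_i^2\le W_jW_{j+1}\le\theta^{-1}W_i^2$ for $i\in\{j,j+1\}$.

3. Since $W_0=\theta W_1$ and $U_0=\theta U_1$, we have $\Omega_0=0$. Thus (4) gives $\mathbb E[c_1-X;I=1]=g_1W_2/\kappa$. On $V_1$ we have $(c_1-X)^+\le c_1-X+g_1/2$. The required expectation is therefore at most $G(1)W_1\big(1/(1-\theta^2)+1/2\big)\le2\sigma G(1)W_1$. *Q.E.D.*

Below, a prime marks an independent copy, and $\mathbb E'$ averages over that copy only.

**Lemma 3.2** $\ \mathbb E\big[\theta^{|I-I'|}|X-X'|\big]\le10\,nCD^2.$

Proof: Let $\bar X$ be $X$ clipped to $[c_1,c_n]$. Then $|\bar X-\bar X'|$ is at most the sum of $G(k)$ over the units $k$ from $I$ to $I'$ inclusive. Its contribution is at most
$$2\sum_kG(k)\sum_{i\le k\le i'}m_im_{i'}\theta^{i'-i}\le2\sum_kG(k)W_k^2=2nCD^2 .$$
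Clipping changes $X$ only when $I\in\{1,n\}$. By Lemma 3.1(3), the terms $|X-\bar X|$ and $|X'-\bar X'|$ together contribute at most $8\sigma CD^2$. *Q.E.D.*

Now fix a balanced run for each $N$, put $\tau=\lceil\log N/H\rceil$, and fix times $t=t_N\ge5\tau$. We write "w.h.p." for "with probability tending to one", use $o_P$ and $O_P$ for orders in probability, and let $B$ denote constants depending only on $A$.

At each time $u\ge1$, the two lemmas apply to segment $a$ with $(X,I)=(I_{u-1},I_u)$ on the event $\{s_u=a\}$. Denote the resulting quantities by $m_u(j)$, $W_u(j)$, $M_u(j)$ and $C_{u,a}$. The formula $W_u(j)=DM_u(j)=\mathbb E\,h(j,I_u)$ defines $W_0$ and $M_0$ as well. Along the run, put
$$Z_u=NM_u(I_u),\qquad\Gamma_u=N^2C_{u,s_u},\qquad G_u=\Gamma_u/Z_u^2 .$$
By Lemma 3.1(2), $1/G_u$ is essentially the local contraction coefficient of the fixed-input map used at time $u$.

The gaps in a segment sum to at most $2N$, and $\sum_{j<n}M_j^{-2}\ge(n-1)^3$ by Hölder's inequality. Together with Lemma 3.1(1, 2), this gives, for large $N$,
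$$\Gamma_u\le B,\qquad\mathbb E\,Z_u^{-1}\le2,\qquad\mathbb E\sqrt{G_u}\le B. \tag{5}$$

We need some standard facts about the source. Let $p_u$ be the conditional probability of the observed symbol $s_u$ given all earlier symbols. By the ergodic theorem, $-k^{-1}\log(p_u\cdots p_{u-k+1})\to H$ almost surely. In particular, with $\mathcal U$ ranging over intervals of times,
$$\max_{\mathcal U\subset[t-3\tau,t]}\Big|\sum_{u\in\mathcal U}\log p_u+H|\mathcal U|\Big|=o_P(\log N). \tag{6}$$
The Shannon–McMillan–Breiman theorem states that $-k^{-1}\log P(s_1\dots s_k)\to H$ almost surely. For fixed $\varepsilon>0$ and $k=O(\log N)$, it implies:

- **(S1)** W.h.p. the last $k$ symbols form a word of probability at least $N^{-\varepsilon}e^{-kH}$. There are at most $N^\varepsilon e^{kH}$ such words.
- **(S2)** Any set of $O(N^{-\varepsilon}e^{kH})$ words of length $k$ has probability tending to zero.

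Finally, define
$$Q_{u,k}=\frac{\mathbb E'\big[h(I_{u-k},I'_{u-k});\ s'_v=s_v\text{ for }u-k<v\le u\big]}{W_{u-k}(I_{u-k})}.$$
This is the value, on the observed word, of an $\mathcal F_{u-k}$-measurable probability vector on $\mathcal A^k$. By (R2), the true conditional probability of that word is $p_{u-k+1}\cdots p_u$. Hence
$$\mathbb E\Big[\frac{Q_{u,k}}{p_{u-k+1}\cdots p_u}\,\Big|\,\mathcal F_{u-k}\Big]\le1. \tag{7}$$

The next lemma shows that the winners cannot crowd into a small part of the map.

**Lemma 3.3** *The variables $Z_u$ are tight, uniformly in $u\ge2\tau$ and large $N$. Moreover:*

1. *$\max_j m_u(j)\to0$, uniformly in $u\ge2\tau$.*
2. *$\max_{t-3\tau\le u\le t}Z_u=O_P(\log N)$.*
3. *W.h.p. no winner $I_u$ with $t-3\tau\le u\le t$ lies within distance $\sigma$ of an end unit.*

Proof: Any two units satisfy $1-h(x,x')\le|x-x'|/\sigma$. Therefore
$$h(I_u,I'_u)\le h(I_{u-1},I'_{u-1})\mathbf 1\{s'_u=s_u\}+h(I_u,I'_u)\,|I_{u-1}-I'_{u-1}|/\sigma .$$
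Apply $(N/D)\mathbb E'$ and write $q_u=Q_{u,1}\le1$. By Lemma 3.2 and (5),
$$Z_u\le q_uZ_{u-1}+b_u,\qquad b_u\ge0,\quad\mathbb E\,b_u\le B. \tag{8}$$
Iterating $2\tau$ times and using $Z_{u-2\tau}\le N$ gives
$$Z_u\le\sum_{k<2\tau}b_{u-k}\prod_{i<k}q_{u-i}+N\prod_{i<2\tau}q_{u-i}.$$

By (7), $\prod_{i<k}(q_{u-i}/p_{u-i})$ has mean at most one, so it exceeds $Re^{kH/4}$ with probability at most $e^{-kH/4}/R$. Also, $\sup_ke^{3kH/4}\prod_{i<k}p_{u-i}$ is finite, and its law depends on neither $u$ nor $N$. So, outside an event whose probability is uniformly small for large $R$,
$$\prod_{i<k}q_{u-i}\le R^2e^{-kH/2}\qquad(k\le2\tau).$$
Then $Z_u\le R^2(1+\sum_{k<2\tau}b_{u-k}e^{-kH/2})$. The sum has bounded mean, which proves tightness.

Let $K$ be a subset of a segment, of diameter at most $\sigma$. Then $\Pr(I_u\in K)\le eW_u(j)$ for every $j\in K$, and so
$$\Pr(I_u\in K,\ Z_u\le R)\le9\sigma R/N. \tag{9}$$
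Part 1 follows from (9) and tightness. Part 2 follows from (8), which bounds the maximum by $Z_{t-3\tau}+\sum_{t-3\tau<u\le t}b_u$. For part 3, use (9) with $R\log N$ in place of $R$, and sum over the $3\tau+1$ times and $2A$ ends. For fixed $R$ the total is $O(\sigma\log^2N/N)\to0$. *Q.E.D.*

Let $\Lambda_{u,k}$ be the largest product of consecutive terms of $G_{u-k+1},\dots,G_u$, including the empty product $1$. Let $\mu_{u,r}={\Pr}'(|I'_u-I_u|\le r)$ be the probability carried by the units within distance $r$ of the winner.

**Lemma 3.4** *Let $1\le k\le u$. Suppose that none of $I_{u-k+1},\dots,I_u$ is within distance $\sigma$ of an end unit, and that $e^2(r+k)\Lambda_{u,k}\le\sigma/k$. Then*
$$\mu_{u,r}\le9\,\frac\sigma N\,Z_{u-k}\,Q_{u,k}.$$

Proof: Let $d_i=|I'_{u-i}-I_{u-i}|$, and suppose $d_0\le r$. If $i<k$ and $d_i\le\sigma/k$, the two winners lie in one segment, so $s'_{u-i}=s_{u-i}$. All units from one winner to the other are interior, with cells no longer than $e^{2/k}G_{u-i}$. By (R1),
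$$d_{i+1}\le(d_i+1)\,e^{2/k}G_{u-i}.$$
Unrolling this inequality shows inductively that $d_i\le e^2(r+i)\Lambda_{u,k}\le\sigma/k$ for all $i\le k$. Thus the copy has read the same $k$ symbols, and $h(I_{u-k},I'_{u-k})\ge1/e$. It follows that $\mu_{u,r}\le eW_{u-k}(I_{u-k})Q_{u,k}$. *Q.E.D.*

Next we attach an interval of units to each word. A *path* is a sequence of units with $j_{v-1}\in V_{j_v}(c^v)$. It *reads* $a$ at time $v$ if $j_v\in S_a$. For the empty word put $J_u(\emptyset)=S$, and for words of length at most $u$ define
$$J_u(wa)=\{j\in S_a:\ V_j(c^u)\subset\operatorname{conv}J_{u-1}(w)\}.$$
Let $K_u(wa)$ be the set of units of $S_a$ whose cells meet $\operatorname{conv}J_{u-1}(w)$ without being contained in it. Put $L_u(\emptyset)=2N$, and for nonempty $w$ put
$$L_u(w)=|J_u(w)|,\qquad\nu_u(w)=\sum_{j\in J_u(w)}M_u(j).$$

**Lemma 3.5** *For $1\le k\le u$, the sets $J_u(w)$, $w\in\mathcal A^k$, are disjoint intervals of interior units, possibly empty. Moreover:*

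1. *Every path of $k$ steps that is in $J_u(w)$ at time $u$ reads $w$.*
2. *$|K_u(w)|\le2$. A path that reads $w=w_1\dots w_k$ and ends outside $J_u(w)$ at time $u$ lies in $K_{u-k+i}(w_1\dots w_i)$ at time $u-k+i$, for some $1\le i\le k$.*
3. *$(1-\delta)\,C_{u,a}\,L_u(wa)^3\le\nu_u(wa)^2L_{u-1}(w)$ for $|w|<u$.*

Proof: The cells of a segment are consecutive closed intervals with disjoint interiors, and the end cells are unbounded. Also $S\cap\operatorname{conv}J=J$ when $J$ is $S$ or an interval of units. The opening assertion and part 1 follow by induction on $k$.

At most one cell protrudes from a given closed interval on each side, so $|K_u(w)|\le2$. For the rest of part 2, take the first $i$ at which the path is outside $J_{u-k+i}(w_1\dots w_i)$.

For part 3, Hölder's inequality gives $L_u(wa)^3\le\nu_u(wa)^2\sum_{j\in J_u(wa)}M_u(j)^{-2}$. By Lemma 3.1(2), $(1-\delta)C_{u,a}$ times the last sum is at most the total length of the cells of $J_u(wa)$. That length is at most $L_{u-1}(w)$. *Q.E.D.*

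We can now show that the map contracts no faster than the source produces information.

**Theorem 3.6** *Let $\mathcal T=\{t-2\tau,\dots,t\}$. With $\mathcal U$ ranging over the subintervals of $\mathcal T$, including the empty one,*
$$\Xi:=\max_{\mathcal U}\Big(\sum_{v\in\mathcal U}\log G_v-H|\mathcal U|\Big)=o_P(\log N).$$

Proof: It suffices to show that every subsequence of sizes $N$ has a further subsequence along which the claim holds. Choose $u$ uniformly from $\mathcal T$, independently of the run. By (5) and Lemma 3.3, each triple $(s_{u-i},\Gamma_{u-i},Z_{u-i})$ is tight in $\mathcal A\times[0,B]\times(0,\infty)$. Pass to a subsequence along which all finite-dimensional laws converge, and call the limit $(\hat s_i,\hat\Gamma_i,\hat Z_i)_{i\ge0}$.

The limit is stationary because $|\mathcal T|\to\infty$. Its symbols are distributed as the source read backwards, and the bounds (5) hold for it by Fatou's lemma. Let $\hat G_i=\hat\Gamma_i/\hat Z_i^2$. Since $\log^+\hat G_0$ is integrable, the ergodic theorem gives an almost sure limit
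$$\chi=\lim_{k\to\infty}\frac1k\sum_{i<k}\log\hat G_i\in[-\infty,\infty),\qquad\mathbb E\chi=\mathbb E\log\hat G_0 .$$
We do not assume that the limit process is ergodic.

*Step 1: $\chi\ge H$ almost surely.* Fix $0<\varepsilon<H/3$ and $k$ with $2e^2ke^{-k\varepsilon}\le1$. Let $r=\lfloor\sigma e^{-k(H-2\varepsilon)}\rfloor$, so that $k\le r<n$ for large $N$. By tightness, (7) and the ergodic theorem, the inequalities
$$Z_{u-k}\le e^{k\varepsilon/2},\qquad Q_{u,k}\le e^{-k(H-\varepsilon)}$$
hold outside an event of probability $\eta_k$, where $\eta_k\to0$ uniformly in large $N$.

Suppose they hold and $\Lambda_{u,k}<e^{k(H-3\varepsilon)}$. On the event of Lemma 3.3(3), Lemma 3.4 applies and gives
$$\mu_{u,r}\le9e^{-k\varepsilon/2}(r+1)/N .$$
The map can be covered by at most $2N/(r+1)$ intervals of at most $r+1$ units each. Hence $\Pr(\mu_{u,r}\le z)\le2Nz/(r+1)$ for every $z$. Let $\hat\Lambda_k$ be the largest product of consecutive terms of $\hat G_0,\dots,\hat G_{k-1}$, including the empty one. Passing to the limit on an open event gives
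$$\Pr\big(\hat\Lambda_k<e^{k(H-3\varepsilon)}\big)\le\eta_k+18e^{-k\varepsilon/2},$$
which tends to zero as $k\to\infty$.

On the other hand, $\limsup_kk^{-1}\log\hat\Lambda_k\le\max(\chi,0)$ almost surely. Where $\chi$ is finite, this follows from the convergence of the averages. In general, apply the same argument to $\max(\log\hat G_i,-R)$ and let $R\to\infty$. So $\chi\ge H-3\varepsilon$ almost surely, and $\varepsilon$ is arbitrary.

In particular $\mathbb E\log\hat G_0>-\infty$. With (5), this shows that $\log\hat\Gamma_0$ and $\log\hat Z_0$ are integrable.

*Step 2: $\mathbb E\chi\le H$.* Let $P(a|w)=P(wa)/P(w)$, or $0$ if $P(w)=0$. Define uniformly bounded numbers by
$$f_v(\emptyset)=\tfrac12,\qquad f_v(wa)=\big[N^2C_{v,a}\,P(a|w)\,f_{v-1}(w)\big]^{1/3}.$$
Lemma 3.5(3) gives
$$\frac{f_v(wa)L_v(wa)}N\le(1-\delta)^{-1/3}\,\nu_v(wa)^{2/3}\Big[P(a|w)\frac{f_{v-1}(w)L_{v-1}(w)}N\Big]^{1/3}.$$
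The values of $\nu_v$ on words of one length sum to at most one. Hölder's inequality and induction on $k$ therefore yield
$$\sum_{w\in\mathcal A^k}f_v(w)L_v(w)/N\le(1-\delta)^{-1/2}. \tag{10}$$

Fix $k$. Let $w^*=s_{u-k+1}\dots s_u$ and $F=f_u(w^*)$. By Lemma 3.1(1) and (10),
$$\mathbb E\big[F/Z_u;\ I_u\in J_u(w^*)\big]\le\max_{v\in\mathcal T}\sum_{w\in\mathcal A^k}f_v(w)\frac{L_v(w)+D}N\le1+o(1).$$
The event $I_u\in J_u(w^*)$ holds w.h.p. by Lemmas 3.5(2) and 3.3(1), since only boundedly many exceptional units are involved. Moreover,
$$F=2^{-3^{-k}}\prod_{i<k}\big[\Gamma_{u-i}\,P(s_{u-i}\,|\,s_{u-k+1}\dots s_{u-i-1})\big]^{3^{-i-1}}$$
is a fixed continuous function of finitely many triples. So its limit $\hat F$ satisfies $\mathbb E[\hat F/\hat Z_0]\le1$.

Let $H_m$ be the conditional entropy of a symbol given the $m$ preceding ones. By Jensen's inequality,
$$\mathbb E\log\hat Z_0\ge\mathbb E\log\hat F=-3^{-k}\log2+\sum_{i<k}3^{-i-1}\big(\mathbb E\log\hat\Gamma_0-H_{k-1-i}\big).$$
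As $k\to\infty$, the right side tends to $(\mathbb E\log\hat\Gamma_0-H)/2$. Hence
$$\mathbb E\chi=\mathbb E\log\hat\Gamma_0-2\,\mathbb E\log\hat Z_0\le H.$$

*Step 3: return to finite maps.* Steps 1 and 2 give $\chi=H$ almost surely, and the averages defining $\chi$ converge in $L^1$. Let
$$\Delta_{v,k}=\Big(\frac1k\sum_{i<k}\log G_{v-i}-H\Big)^+ .$$
This is a continuous function of the triples, and it is bounded in $L^2$ by (5). So for every $\varepsilon>0$ there is $k$ such that $\sum_{v\in\mathcal T}\mathbb E\Delta_{v,k}\le\varepsilon|\mathcal T|$ for all large $N$ in the subsequence.

Add up the averages of $\log G$ over all blocks of $k$ consecutive times in $\mathcal U$. Every time receives a weight in $[0,1]$, and all but at most $2k$ times receive weight one. Therefore
$$\Xi\le\sum_{v\in\mathcal T}\Delta_{v,k}+2k\max_{v\in\mathcal T}\log^+G_v .$$
The maximum is $O_P(\log\log N)$ by (5). Markov's inequality completes the proof. *Q.E.D.*

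**Theorem 3.7** *Let the source be stationary and ergodic with $H>0$, and assume (1). For any balanced runs, any times $t\ge5\lceil\log N/H\rceil$ and any integers $0\le r=r_N<N$,*
$$\ell_{t,r}(I_t)=\frac1H\log\frac N{r+1}+o_P(\log N). \tag{11}$$
*The entropy of the winner is $(1-o(1))\log N$. The upper bound in (11) holds for an arbitrary $S$-valued random variable in place of $I_t$.*

Proof: Fix a small $\varepsilon>0$, and let $k=\lfloor(1-\varepsilon)\log\sigma/H\rfloor\le\tau$. For all $u\in[t-\tau,t]$ we have $\Lambda_{u,k}\le\sigma^{1-\varepsilon}e^\Xi$. Since $\sigma\ge\sqrt N$, Theorem 3.6 and Lemma 3.3(3) show that w.h.p. Lemma 3.4 applies with radius zero at all these times.

By (7) and a union bound, w.h.p. $Q_{u,k}\le(\log N)^2p_{u-k+1}\cdots p_u$ at all these times as well. By (6), this is at most $\sigma^{-1+\varepsilon}N^{o_P(1)}$. Using Lemma 3.3(2), we obtain w.h.p.
$$m_u(I_u)\le N^{-1+2\varepsilon}\qquad\text{for all }u\in[t-\tau,t]. \tag{12}$$
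The entropy of $I_t$ is $\mathbb E[-\log m_t(I_t)]\le\log N$, so the entropy claim follows.

For the lower bound in (11), let
$$l=\Big\lfloor\frac1H\Big(\log\frac N{r+1}-4\varepsilon\log N\Big)\Big\rfloor\le\tau .$$
We may assume $l\ge1$. Call a word *frequent* if its probability is at least $(r+1)N^{-1+3\varepsilon}$. There are at most $N^{1-3\varepsilon}/(r+1)$ frequent words of each length, and their prefixes are frequent. By (S1), $w^*=s_{t-l+1}\dots s_t$ is frequent w.h.p.

Suppose that $w^*$ is frequent and (12) holds. If $I_t\notin J_t(w^*)$, then by Lemma 3.5(2) the winner belongs, at one of $l$ times, to a deterministic set of at most $2N^{1-3\varepsilon}$ units. By (12), this has probability at most $2\tau N^{-\varepsilon}$.

If $I_t\in J_t(w^*)$ but some unit within distance $r$ of $I_t$ is not, then $I_t$ is among the first or last $r$ units of the interval of a frequent word. There are at most $2N^{1-3\varepsilon}$ such units, so this has probability at most $2N^{-\varepsilon}$. In all remaining cases, Lemma 3.5(1) gives $\ell_{t,r}(I_t)\ge l$.

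For the upper bound, cover $S$ by $O(N/(r+1))$ intervals of at most $r+1$ units. If $\ell_{t,r}(I_t)\ge l'$, the interval containing $I_t$ determines the last $l'$ symbols. They then form one of $O(N/(r+1))$ fixed words. For $l'=\lceil(\log(N/(r+1))+\varepsilon\log N)/H\rceil$, this has vanishing probability by (S2). No property of $I_t$ was used. *Q.E.D.*

**Corollary 3.8** *Under the same assumptions, $\mathrm{QD}$ and $\mathrm{TP}^*$ are at least $(1-o(1))\log N/H$, uniformly over all ordered equilibria. If $\max_{w\in\mathcal A^k}P(w)$ decays exponentially in $k$, both equal $(1+o(1))\log N/H$, and no map of $N$ units has a larger quantizer depth to first order.*

Proof: The lower bound follows from (11). It is uniform because the sequence of equilibria was arbitrary. For any map, $\Pr(\ell_{t,r}(I_t)\ge k)\le N\max_{w\in\mathcal A^k}P(w)$. Exponential decay therefore makes $\ell_{t,r}(I_t)/\log N$ uniformly integrable. *Q.E.D.*

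The decay condition holds, for example, for every irreducible finite Markov chain of positive entropy.

## 4 Training procedures

We now show how balanced runs arise from learning. Let $\varphi_c(a,x)$ be the first unit along $S_a$ whose cell contains $x$. We start with a familiar property of Kohonen chains (see Erwin, Obermayer & Schulten, 1992).

**Lemma 4.1** *The update (2) preserves order, however ties are resolved.*

Proof: Number the segment along its orientation, and let $x\in V_i$. The update multiplies $c_j-x$ by $1-\gamma_t\theta^{|j-i|}$, which is nonnegative and increases with $|j-i|$. The claim follows because $c_j\le x$ for $j<i$, $c_j\ge x$ for $j>i$, and $|c_i-x|\le|c_{i\pm1}-x|$. *Q.E.D.*

### 4.1 On-line learning

**Theorem 4.2** *For every $n\ge3$, $\sigma>0$ and choice of orientations, an ordered equilibrium exists. Run (2) from fixed ordered weights and a fixed unit, with winners chosen by $\varphi_c$ and nonincreasing rates satisfying $\sum_t\gamma_t=\infty$. Almost surely, if the weights converge, their limit is the weight vector of an ordered equilibrium.*

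Proof: Let $\mathcal K$ be the set of stationary laws on $(\mathcal A\times S)^{\mathbb Z}$ that have the source as symbol marginal and satisfy (R2). That condition says
$$\mathbb E\big[\big(\mathbf 1\{s_1=a\}-\Pr(s_1=a\mid s_0,s_{-1},\dots)\big)\psi\big]=0 \tag{13}$$
for all indicators $\psi$ depending on finitely many coordinates with index at most $0$. The conditional probability is the $L^1$ limit of $P(a|s_{-m}\dots s_0)$, with an error that depends only on the source. So (13) survives weak limits, and $\mathcal K$ is convex and compact.

Let $\mathcal K(c)\subset\mathcal K$ consist of the laws satisfying (R1) for $c$. It is convex. Its graph is closed, because each condition $x\in V_j(c)$ is closed in $c$. It is nonempty: run the frozen map from a fixed unit and take a limit of the Cesàro averages of the shifted laws. Hence the correspondence
$$c\mapsto\big\{\big(c_j+\mathbb E_\pi[h(j,I_1)(I_0-c_j)]\big)_j:\ \pi\in\mathcal K(c)\big\}$$
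has a closed graph and nonempty convex values. By Lemma 4.1, it maps the compact convex set of ordered weights into itself. Kakutani's theorem gives a fixed point, which is an ordered equilibrium.

For the second claim, average the point masses at the first $T$ shifts of the observed sequence $(s,I)$, with weights proportional to $\gamma_t$. Extend $I$ arbitrarily to negative times. Let $\pi$ be any weak limit as $T\to\infty$. Since the rates are nonincreasing with divergent sum, $\pi$ is stationary, and such weighted averages preserve Cesàro limits.

Almost surely, the symbol marginal of $\pi$ is the source, by the ergodic theorem. The shifts of the integrand in (13) are bounded martingale differences, so their averages tend to zero. Replacing the infinite past by a finite one changes these averages, asymptotically, by at most the $L^1$ error above. Thus $\pi\in\mathcal K$ almost surely.

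If the weights converge to $c$, all late transitions satisfy (R1) for $c$, so $\pi\in\mathcal K(c)$. The sum of the first $T$ updates (2) is bounded. Dividing it by $\sum_{t\le T}\gamma_t$ gives (R3) under $\pi$. *Q.E.D.*

### 4.2 Learning in sweeps

In batch training one can store the winner at each position of the text and use it as context in the next sweep. Stored winners are used similarly for graphs in (Hagenbuchner, Sperduti & Tsoi, 2009). With averages taken under the source law, the procedure is as follows.

Let $I_0$ be a fixed unit. In sweep $t$, start from $c=0$ and repeat the averaged update
$$c_j\leftarrow c_j+\mathbb E\big[h\big(j,\varphi_c(s_t,I_{t-1})\big)(I_{t-1}-c_j)\big]. \tag{14}$$
Let $c^t$ be the limiting weights and $I_t$ the limiting winner. A stored winner is thus computed by the weights of successive sweeps, which need not coincide.

**Theorem 4.3** *These limits exist and form a balanced run. Hence, under (1), formula (11) holds at every sweep $t\ge5\lceil\log N/H\rceil$.*

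Proof: We show that (14) is monotone in $c$. Fix a segment $a$, numbered along its orientation, and a context $x$. Let $c\le\tilde c$ be ordered. Then $\tilde\imath=\varphi_{\tilde c}(a,x)\le i=\varphi_c(a,x)$. We need
$$(1-\theta^{|j-i|})(c_j-x)\le(1-\theta^{|j-\tilde\imath|})(\tilde c_j-x).$$
This is clear if $\tilde\imath=i$. Otherwise there are three cases:

- If $j\le\tilde\imath$, then $c_j\le x$ and the factor on the left is the larger one.
- If $j\ge i$, then $\tilde c_j\ge x$ and the factor on the right is the larger one.
- If $\tilde\imath<j<i$, the left side is nonpositive and the right side is nonnegative.

So the iterates increase from $0$. They stay ordered and bounded, and therefore converge. The winner assignments change monotonically in a finite set, so they are eventually constant. Conditions (R1) and (R3) follow in the limit, and (R2) holds because $I_t$ is a function of $s_1,\dots,s_t$. *Q.E.D.*

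## 5 Discussion

### 5.1 Markovian organization

Tiňo et al. (2006) derive Markovian maps from a uniform bound on the contraction coefficients. We have imposed no such bound. Nevertheless, a typical suffix confines the winner to a small region, regardless of the earlier input.

**Corollary 5.1** *In the setting of Theorem 3.7, fix $0<\varepsilon<1/3$. Let $k_1=\lfloor(1-2\varepsilon)\log N/H\rfloor$ and $k_2=\lfloor(1-\varepsilon)\log N/H\rfloor$. Write the last $k_2$ symbols as $vw$ with $|w|=k_1$. W.h.p. $|J_t(w)|\le N^{3\varepsilon}$, and every path that reads $vw$ up to time $t$ ends in $J_t(w)$.*

Proof: At most $N^{1-3\varepsilon}$ words of length $k_1$ have larger intervals, so the size bound follows from (S2).

Order words of equal length by their last symbol. If that symbol is $a$ for both words, compare the remaining prefixes in the same way, reversing the result when $S_a$ is oriented from right to left. By induction on the length, a path reading $z$ ends to the right of $J_t(z')$ for every $z'\prec z$, and to the left of it for every $z'\succ z$. Also by induction, $J_t(v'w)\subset J_t(w)$ for every $v'$.

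The proof of Theorem 3.7 shows that w.h.p. $J_t(vw)\ne\emptyset$. For each $w$, consider the first and last words $v'w$ of length $k_2$ with nonempty intervals. By (S1), with $\varepsilon/2$, and (S2), w.h.p. $vw$ is neither of them. Every path reading $vw$ then ends between two units of the interval $J_t(w)$. *Q.E.D.*

At an equilibrium, the intervals $J_t(w)$ depend on the weights alone. By Lemma 3.5(1), the frozen map therefore attains the optimal depth from any initial unit and with any rule for ties.

### 5.2 Comparison with a fixed dynamic module

Take a binary source with symbols coded as $0$ and $1$. In IFS+SOM, an ordinary chain of $N$ units quantizes
$$x_t=\rho x_{t-1}+(1-\rho)s_t,\qquad0<\rho\le\tfrac12 .$$
The last $d$ symbols confine $x_t$ to an interval of length $\rho^d$, their *cylinder*. Cylinders of one order have disjoint interiors. Write $\ell$ for the RF length of the winner.

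**Theorem 5.2**

1. *Let the chain have neighborhood $e^{-|i-j|/\sigma}$ with (1). For every stationary ergodic binary source with $H>0$, and every monotone equilibrium of Kohonen's rule,*
$$\ell\le\frac{\log(N/\sigma)}H+\frac{\log\sigma}{\log(1/\rho)}+o_P(\log N).$$
2. *Let the symbols be independent, and let the codebook minimize the mean squared quantization error. Define $\eta$ by $\sum_a(P(a)\rho^2)^\eta=1$, and put $H^*=\eta(H+2\log(1/\rho))$. Then $\ell\le\log N/H^*+o_P(\log N)$. Here $H^*>H$ unless the coin is fair, and $H^*/H\to\infty$ as $P(1)\to0$ with $\rho$ fixed.*

Proof: We use the following observation twice. Suppose that, for some $d=O(\log N)$, the last $d$ symbols w.h.p. confine the winner to a bounded number of units. By (S1), the winner then lies w.h.p. in a fixed set of $O(N^\varepsilon e^{dH})$ units. Their RFs supply at most that many words of length $d+\lceil2\varepsilon\log N/H\rceil$. So (S2) gives $\ell\le d+o_P(\log N)$.

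1. Let $d_0=\lceil(\log(N/\sigma)+\varepsilon\log N)/H\rceil$ and $d=d_0+\lceil\log\sigma/\log(1/\rho)\rceil$. Split the interior units into $O(N/\sigma)$ blocks of at most $\sigma$ consecutive units. By Lemma 3.1(2), cell lengths within a block differ by a bounded factor.

   If a block has a cell shorter than $\rho^d$, its cells cover a length $O(\rho^{d_0})$ and meet $O(1)$ cylinders of order $d_0$. By (S2), the winner w.h.p. avoids all such blocks. A cylinder of order $d$ meets at most three of the remaining cells, and the observation applies.

2. Let $\pi(w)=(P(w)\rho^{2|w|})^\eta$, which is a product probability on words. Extend suffixes into the past until $\pi(w)$ first falls below $1/N$. This gives more than $N$ cylinders with disjoint interiors and $\pi(w)$ of order $1/N$. One of them has no codebook point in its interior. It contains a cylinder three levels deeper whose distance from both ends is at least twice its own length. A new point placed there lowers the error by at least $bN^{-1/\eta}$, for a constant $b>0$.

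   If the cylinder of $w$ contains three codebook points, removing the middle one raises the error by at most $\pi(w)^{1/\eta}$. By optimality, a cylinder with $\pi(w)<b^\eta/N$ contains at most two points, and so meets at most four cells. Now $H^*=-\sum_aP(a)\log\pi(a)$. By the law of large numbers, the observation applies with $d=\lceil(1+\varepsilon)\log N/H^*\rceil$.

   The difference $H^*-H$ is the relative entropy of $P$ with respect to $\pi$ on single symbols. Since $\eta<1$, it vanishes only if the two symbols are equally likely. Finally, $\pi(1)=1-\pi(0)$ forces $\eta\ge1/\log(1/(P(1)\rho^2))$ for small $P(1)$, since otherwise the left side is at least $1/e$ and the right side tends to zero. Meanwhile $H\sim P(1)\log(1/P(1))$. *Q.E.D.*

Since $H\le\log2\le\log(1/\rho)$ and $\sigma\ge\sqrt N$, part 1 leaves IFS+SOM a constant factor below the optimum, except for the fair coin with $\rho=1/2$. Part 2 shows that replacing the SOM by the best least-squares quantizer does not close the gap for biased coins.

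### 5.3 The role of the neighborhood

Feedback alone does not imply Theorem 3.7. Let $h(i,j)=\mathbf 1\{i=j\}$, $A=2$ and $N=2^d$ with $d\ge2$, and let the symbols be independent with $P(2)=p\in(0,1)$. Group all units from left to right into $n$ pairs $\{x_i,x_i+1\}$. Give the $i$-th unit of each segment the weight $x_i+p$.

The cell of that unit contains exactly the $i$-th pair, so the map is a shift register holding the last $d$ symbols. The discarded symbol is independent of those retained, which gives (R3). This ordered equilibrium has depth $\log N/\log2$, however small $H$ is. A wide neighborhood excludes such equilibria, because (4) then ties the allocation of units together along the whole segment. In this model, topographic cooperation is what guarantees efficient memory.

### 5.4 Related work

The closest earlier results known to us are experimental. Besides Voegtlin (2002) and Tiňo et al. (2006), Klemm and Alstrøm (2002) simulated a recurrent Hebbian ring on independent symbols and found that its memory lengthens as the source entropy falls. The capacity results in (Hammer et al., 2004) concern what suitably chosen weights can represent. Mayer and Obst (2022) propose the arithmetic coder, constructed from known probabilities, as a model of an ideal reservoir. In source coding, words of length about $\log N/H$ are obtained by explicitly growing a dictionary (Tunstall, 1967; Ziv & Lempel, 1978).

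Several of our tools have precedents. Lemma 3.1 is a finite-size form of the magnification law of Ritter and Schulten (1986) and Ritter (1991), who treat smooth densities. We cannot assume smoothness, because the map generates its own discrete input distribution. The likelihood-ratio bound (7) is standard (see Algoet & Cover, 1988). Step 1 of Theorem 3.6 follows the idea of Ruelle's (1978) inequality between entropy and expansion. The monotonicity in Theorem 4.3 is the cooperative structure exploited by Benaïm, Fort and Pagès (1998). The weights $\pi$ in Theorem 5.2 come from the quantization theory of self-similar measures (Graf & Luschgy, 2000).

## 6 Conclusion

For a chain with winner feedback, one segment per symbol and a wide exponential neighborhood, every ordered equilibrium of Kohonen's rule has asymptotically optimal memory depth. This holds for all stationary ergodic sources of positive entropy over a finite alphabet, and topographic order costs nothing to first order. The trained feedback adjusts its average contraction to the entropy rate of the source, which a fixed affine module cannot do.

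We have not proved that on-line learning converges, and the unconditional guarantee of Theorem 4.3 concerns weights that change between sweeps. The proofs rely on the one-dimensional lattice, the exponential neighborhood and the range (1). Whether the same law holds for Gaussian or narrow neighborhoods, for planar grids, or for the activity-profile feedback of RecSOM remains open.
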